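\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\epsg}{\epsilon_{\rm g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\rr}{\mathbf{r}}

\begin{document}

\title{Optimal learning from queries in large committee machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the lowest generalization error that can be reached with $\alpha$ queries per weight in a large committee machine. For the tree architecture and Gibbs learning it is $\pi^{-1}\arccos[(2/\pi)\arcsin(1-4^{-\alpha})]$. At large $\alpha$ this is about half the error predicted by the replica method for minimum entropy queries. We also obtain the optimal learning curves for fully connected machines and for arbitrary predictors. The curves are proved to be lower bounds for arbitrary binary questions, and to be attained by a polynomial time algorithm which pools rare events at different hidden units into a single query.
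\end{abstract}

\maketitle

In supervised learning with binary outputs, a query yields on average at most one bit of information about the teacher. {\em Minimum entropy queries} collect this bit in full by bisecting the version space, the set of networks that agree with the training data. However, version spaces of equal volume can have different shapes, and the generalization error depends on the shape. In this paper we minimize the generalization error itself over all query strategies, for two-layer networks with many hidden units and for any number of queries per weight.

Exponential decay of the error under query by committee was found for the perceptron by Seung, Opper and Sompolinsky~\cite{SOS}, and derived from a lower bound on the information gain by Freund {\em et al.}~\cite{FSST}. For the pool-based perceptron, limits on query learning have been calculated with the replica method~\cite{CSZ}. For multi-layer networks, Baum~\cite{Baum} showed how binary search locates hidden units, while exact learning curves have mainly been obtained for random examples~\cite{SH,Aubin}. The closest work to ours is that of Sollich~\cite{Sollich}. His replica calculation for minimum entropy queries in a large tree-committee machine gives $\epsg\propto\exp(-c\alpha)$ with $c=\frac12\ln2$. He also found a constructive algorithm whose error is about 4\% lower, which indicates that the first curve is not optimal, and asked how $c$ depends on the number of hidden units in more general networks. We are not aware of an earlier determination of the optimal curve for either of the architectures studied here.

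Our algorithm combines several known ideas. Adaptive thresholds give exponentially small errors in one-bit sensing~\cite{BFNPW}. Rare threshold crossings describe a Gaussian source optimally at low rate~\cite{MN}, and repeatedly encoding extreme projections of the residual attains its rate-distortion function~\cite{VST,NW}. Binary splitting finds rare positive items with few pooled tests~\cite{Hwang}. The new observation is that a committee machine can be made to carry out such pooled tests on its own hidden units, so that a rare crossing costs only its entropy. Our lower bound sharpens the counting argument for arbitrary binary questions~\cite{KMT}.

We consider networks with an odd number $K$ of hidden units and output
\begin{equation}
y(\x;\w)=\sgn h(\x;\w),\qquad h(\x;\w)=\frac1{\sqrt K}\sum_{i=1}^K\sgn(\w_i\cdot\x),
\end{equation}
where the weight vectors $\w_i$ are orthonormal. In the {\em tree-committee machine} (TCM) the input consists of $K$ blocks of $n$ components, and $\w_i$ is supported on block $i$. In the {\em fully connected machine} (FCM) all units share the same $n$ inputs. Both have $N=nK$ weights. The prior over teachers is uniform: the $\w_i$ are independent uniform unit vectors in their blocks for the TCM, and form a uniformly random orthonormal frame for the FCM. Test inputs are standard Gaussian, which by scale invariance is equivalent to the spherical distribution of Ref.~\cite{Sollich}.

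A {\em strategy} chooses at most $\alpha N$ inputs one after another, using the noise free teacher outputs seen so far and its own random numbers. We write $\epsg$ for the average generalization error of a Gibbs student, drawn from the prior restricted to the version space. We write $\epsilon$ for the average error of a predictor of arbitrary form computed from the data. Throughout, $\alpha>0$ is fixed and $n,K\to\infty$. For the TCM the limits may be taken in any manner. For the FCM we let $n\to\infty$ first or, equivalently, let $K$ grow sufficiently slowly with $n$.

Define
\[
f(q)=\frac2\pi\arcsin q,\qquad \psi(a)=f(1-4^{-a})-\frac2\pi(1-4^{-a}),
\]
and
\begin{equation}
F(\alpha)=\begin{cases} f(1-4^{-\alpha})&\text{(TCM)},\\[1mm]
\dfrac2\pi+\max\limits_{a\ge\alpha}\dfrac\alpha a\,\psi(a)&\text{(FCM)}.\end{cases}
\label{F}
\end{equation}
Both functions are increasing and concave. Indeed, with $u=4^{-a}$, the $a$-derivative of $f(1-u)$ is a positive multiple of $[u/(2-u)]^{1/2}$, which decreases with $a$. Similarly $\psi''$ has the sign of $u(2-u)^3-1$, so $\psi$ is first convex and then concave. The maximum in~(\ref{F}) is therefore the least concave majorant of $\psi$. It is attained at $a=\max(\alpha,\alpha_*)$, where $\alpha_*\approx2.35$ maximizes $\psi(a)/a$.

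\begin{theorem}
For both architectures the following hold.

{\rm(i)} Every strategy and every predictor satisfy
\begin{equation}
\epsg\ge\frac1\pi\arccos F(\alpha)-o(1),\qquad
\epsilon\ge\frac1\pi\arccos\sqrt{F(\alpha)}-o(1).
\label{main}
\end{equation}
This remains true if the queries are replaced by arbitrary yes/no questions about the teacher.

{\rm(ii)} For every $\delta>0$ there are a strategy and a predictor for which $\epsg$ and $\epsilon$ exceed the right-hand sides of~(\ref{main}) by at most $\delta+o(1)$. The queries and the predictor are computed with a number of real arithmetic operations polynomial in $N$. The bound on $\epsilon$ holds for every fixed teacher.
\end{theorem}

For large $\alpha$, the optimal Gibbs error in both architectures is thus
\begin{equation}
\epsg\sim2^{5/4}\pi^{-3/2}\,2^{-\alpha/2}\approx0.427\times2^{-\alpha/2},
\label{asym}
\end{equation}
and the error of the best predictor is smaller by a factor $2^{1/4}$.

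To compare this with minimum entropy queries, we take the replica result of Ref.~\cite{Sollich} at face value; it plays no part in our proofs. It gives $\epsg=\pi^{-1}\arccos f(q)$ with
\[
1-q=4^{-\alpha}e^{2J-q},\qquad J=\int_0^\alpha d\alpha'\,\av{{\cal H}(H(\gamma z))}_z .
\]
Here $z$ is standard Gaussian, $H$ is its upper tail probability, and ${\cal H}$ is the binary entropy in nats. The parameter $\gamma$ obeys $\gamma^2/(1+\gamma^2)\to1-2^{-(\alpha-\alpha')}$ for large $\alpha$. From ${\cal H}(v)\ge4v(1-v)\ln2$ one gets, in this limit,
\[
J\ge\frac2\pi\int_0^1\frac{\arccos r}{1-r}\,dr=1.859\ldots
\]
Since $\epsg\propto(1-q)^{1/4}$, the replica error exceeds~(\ref{asym}) by a factor $e^{(2J-1)/4}>1.97$.

We begin the proof with the lower bound. The covariance of the output fields of two networks on a test input is the effective overlap
\[
Q(\w,\w')=\frac1K\sum_{i,j}f(\w_i\cdot\w'_j).
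\]
The following lemma makes the usual Gaussian approximation precise, without any symmetry assumption on the overlaps.

\begin{lemma}\label{clt}
Let $L$ be fixed, and let $\w^1,\ldots,\w^L$ be networks with $Q(\w^l,\w^{l'})\to Q_{ll'}$ as $K\to\infty$. Then the fields $h(\x;\w^l)$ converge jointly in law to a centred Gaussian vector with covariance $(Q_{ll'})$.
\end{lemma}

\begin{proof}
Expand $\sgn$ in normalized Hermite polynomials ${\rm He}_m$. By orthonormality of the weights, truncating the expansion changes each field by an amount which is small in mean square, uniformly in $K$. Each remaining term $K^{-1/2}\sum_i{\rm He}_m(\w_i^l\cdot\x)$ lies in the $m$th Wiener chaos and is a normalized sum of i.i.d.\ variables, hence asymptotically Gaussian. The Peccati--Tudor theorem~\cite{PT} states that finitely many variables in chaoses of fixed orders, with convergent covariances and each asymptotically Gaussian, are jointly asymptotically Gaussian. Apply it along subsequences on which the covariances converge, and then remove the truncation.
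\end{proof}

The main step is to show that a version space of given volume cannot have a large typical overlap, whatever its shape.

\begin{lemma}\label{overlap}
Let $V$ be a set of networks with prior probability at least $2^{-\alpha N-o(N)}$, and let $\w,\w'$ be independent uniform samples from $V$. For every $\delta>0$, the probability that $Q(\w,\w')>F(\alpha)+\delta$ tends to zero.
\end{lemma}

\begin{proof}
We first project onto a space of low dimension. Let $d\sim\sqrt n$ be an even integer. The matrix $\Sigma_i=\av{\w_i\w_i^{\rm T}}_V$ has unit trace. Let $U_i$ be spanned by its $d$ leading eigenvectors, chosen within block $i$ for the TCM. Let $P$ be the orthogonal projection onto $U=\sum_iU_i$, and $P^\perp=I-P$. Then
\[
\av{(\w_i\cdot\w_j'-P\w_i\cdot P\w_j')^2}={\rm tr}(P^\perp\Sigma_iP^\perp\Sigma_j)\le1/d .
\]
As $f$ is H\"older continuous with exponent $\frac12$, the mean of $|Q(\w,\w')-Q(P\w,P\w')|$ is $O(d^{-1/4})$ for the TCM, where only terms with $i=j$ contribute. For the FCM it is $O(Kd^{-1/4})$. Both tend to zero. The Taylor coefficients of $f$ are nonnegative, so $Q$ is a positive semidefinite kernel and
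\[
Q(P\w,P\w')^2\le Q(P\w,P\w)\,Q(P\w',P\w').
\]
It therefore suffices to bound $Q(P\w,P\w)$ for a single sample.

The matrix $A_{ij}=P\w_i\cdot P\w_j$ has eigenvalues in $[0,1]$, which we write as $1-4^{-a_i}$. Let $\bar a$ be the mean of the $a_i$. We claim that
\begin{equation}
Q(P\w,P\w)\le F(\bar a).
\label{jensen}
\end{equation}
For the TCM, $A$ is diagonal and this is Jensen's inequality. For the FCM, the linear term of $f$ contributes $(2/\pi K)\sum_{ij}A_{ij}\le2/\pi$. For the powers $m\ge3$ we have
\[
\sum_{i,j}|A_{ij}|^m\le\sum_i[(A^2)_{ii}]^{m/2}\le{\rm tr}A^m .
\]
These powers contribute at most $K^{-1}\sum_i\psi(a_i)$ in total, and Jensen's inequality again gives~(\ref{jensen}).

It remains to bound $\bar a$. Let $\Delta_i$ be the distance of $\w_i$ from $U+{\rm span}(\w_1,\ldots,\w_{i-1})$. Since $I-A$ is the Gram matrix of the $P^\perp\w_i$,
\[
\prod_i\Delta_i=\det(I-A)^{1/2}=2^{-K\bar a}.
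\]
Keep $U$ fixed and now draw $\w$ from the prior. Given its predecessors, $\w_i$ is uniform on the unit sphere of an $n'$-dimensional space, and $\Delta_i$ is its distance from a subspace of dimension at most $D$. Here $(n',D)=(n,d)$ for the TCM and $(n-i+1,Kd)$ for the FCM. For a subspace of dimension exactly $D$, the squared distance has the Beta distribution with parameters $(n'-D)/2$ and $D/2$. Hence, conditionally on the predecessors,
\[
\av{\Delta_i^{-(n'-D-2)}}\le\frac{\Gamma(n'/2)}{\Gamma((n'-D)/2)\,\Gamma(D/2+1)}\le n^{D/2}.
\]
Let $\beta=n-o(n)$ be the smallest of the exponents $n'-D-2$. As $\Delta_i\le1$, we obtain $\av{2^{\beta K\bar a}}\le n^{KD/2}=2^{o(N)}$. For any $\eta>0$, Markov's inequality shows that the event $\bar a>\alpha+\eta$ has prior probability at most $2^{-(\alpha+\eta)N+o(N)}$. Its probability within $V$ thus tends to zero. Now use~(\ref{jensen}) and the continuity of $F$.
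\end{proof}

To deduce part (i), fix the random numbers of the strategy. The answers then partition the teachers into at most $2^{\alpha N}$ version spaces. Those with prior probability below $2^{-\alpha N}/N$ have total probability at most $1/N$ and can be ignored. Lemma~\ref{overlap} applies uniformly to the others, since it holds along every sequence of such sets. Given the version space $V$, the teacher and the Gibbs student are independent samples from $V$. By Lemma~\ref{clt} and compactness, they disagree with probability $\pi^{-1}\arccos Q(\w,\w')+o(1)$. This proves the bound on $\epsg$.

For a predictor $\hat y$, take $L$ independent samples $\w^l$ from $V$. Each can play the role of the teacher, so
\begin{equation}
1-2\epsilon=\av{\hat y(\x)\,\frac1L\sum_ly(\x;\w^l)}\le\av{\Big|\frac1L\sum_l\sgn h(\x;\w^l)\Big|}.
\label{replicas}
\end{equation}
With probability tending to one, all overlaps between different samples are at most $F'=F(\alpha)+\delta$, where we take $\delta$ small enough that $F'<1$. By Lemma~\ref{clt} we may replace the fields by Gaussian variables $h_l$ with the same covariances.

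We now use Slepian's inequality in Kahane's form~\cite{Kahane}. For a centred Gaussian vector with fixed variances, $\av\Phi$ does not decrease when the covariances are increased, provided $\Phi$ is smooth with bounded first and second derivatives and $\partial_l\partial_{l'}\Phi\ge0$ for $l\ne l'$. Apply this to $\Phi=\{\eta+[L^{-1}\sum_l\tanh(h_l/\eta)]^2\}^{1/2}$ and let $\eta\to0$. The right-hand side of~(\ref{replicas}) is then at most $o(1)$ plus its value for $h_l=\sqrt{F'}z+\sqrt{1-F'}z_l$, with $z,z_l$ independent standard Gaussians. Conditioning on $z$ bounds this value by
\[
\av{\sgn z\,\sgn h_1}+L^{-1/2}=f(\sqrt{F'})+L^{-1/2}.
\]
Letting $L\to\infty$ and $\delta\to0$ completes the proof of (i). We have used nothing about the questions except that their answers are binary.

We now construct queries which attain these bounds. A preliminary stage, using $o(N)$ queries, gives the learner control of the individual hidden units. Let $E$ be the $K$-dimensional space spanned by the first coordinate of each block (TCM), or by the first $K$ coordinates (FCM). Rescale $\w_i$ to a positive multiple $\uu_i$ whose projection $\e_i$ onto $E$ has unit length. For each $i$ we have $1\le|\uu_i|\le n$ with probability tending to one. On inputs from $E$, the teacher is a committee machine with weights $\e_i$, and we learn these first.

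For the TCM only a sign is unknown in each $\e_i$. Start with all $K$ coordinates equal to $1$, and reverse them one at a time. The output changes at some step. Of the two inputs at that step, the one with output $+1$ has a majority of exactly one vote. Reversing its $j$th coordinate changes the output if and only if unit $j$ votes $+1$. Thus $2K+1$ queries determine all the $\e_i$.

For the FCM we use binary search as in Ref.~\cite{Baum}. Put $B=\lceil\ln^2n\rceil$ and repeat the following trial $B$ times. Draw standard Gaussian $\boldsymbol\xi,\boldsymbol\xi'\in E$. The arc $\z(\phi)=\boldsymbol\xi\cos\phi+\boldsymbol\xi'\sin\phi$, $0\le\phi\le\pi$, has opposite outputs at its ends. Bisect it $B$ times, retaining this property. Let $\z$ be the end with output $+1$, and $\dot\z$ the tangent $\pm d\z/d\phi$ there which points away from the other end. For each coordinate vector $\mathbf o_l$ of $E$, use $B$ bisections to locate the value $\tau_l\in[-2^{B/8},2^{B/8}]$ of $\tau$ at which the output on $\z+2^{-B/2}(\mathbf o_l+\tau\dot\z)$ changes. Return the unit vector along $-\sum_l\tau_l\mathbf o_l$.

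We analyse these trials at fixed $K$. As $n\to\infty$, the $\e_i$ converge in law to independent uniform unit vectors. After discarding teachers of arbitrarily small total probability, we may assume that the matrix with rows $\e_i$ has an inverse bounded independently of $n$. Except with probability $O(B^{-3})$ per trial, two properties then hold. First, $|\boldsymbol\xi|,|\boldsymbol\xi'|\le B$. Second, wherever some $\e_i\cdot\z(\phi)$ vanishes, its derivative and all the other $\e_j\cdot\z(\phi)$ have modulus at least $B^{-3}$. Consequently one unit $i$ has $|\e_i\cdot\z|=O(B2^{-B})$ and $\e_i\cdot\dot\z\ge B^{-3}/2$. The other votes are constant and tied within distance $2^{-B/4}$ of $\z$, and this ball contains all the subsequent queries of the trial. The sign changes therefore lie in the range searched, and
\[
-\tau_l\,(\e_i\cdot\dot\z)=\e_i\cdot\mathbf o_l+O(B2^{-B/2}).
\]
So the trial returns $\e_i$ to within $2^{-B/3}$. Each unit is returned with probability bounded away from zero, because this happens whenever all $\e_j\cdot\boldsymbol\xi>0$ and that unit is the middle one to change sign along the arc. After merging nearly equal vectors we obtain all the $\e_i$, up to an irrelevant permutation, with probability tending to one. This takes $O(KB^2)$ queries.

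Let $\e_j^*$ be the basis of $E$ dual to the $\e_j$. The input $\x=\g-\sum_j\theta_j\e_j^*$ gives $\uu_i\cdot\x=\uu_i\cdot\g-\theta_i$, so the learner can set a separate threshold for each unit. It can also clamp unit $j$ to $\pm1$, by replacing block $j$ with $\pm\e_j$ in the TCM, or by taking $\theta_j=\mp n^3$ in the FCM. Given a set $G$ of at most $(K+1)/2$ units, clamp $(K-1)/2$ units outside $G$ to $+1$ and the remaining ones outside $G$ to $-1$. One query then answers the {\em pooled test}
\begin{equation}
\text{is }\ \uu_i\cdot\g>\theta_i\ \text{ for at least one }i\in G\,?
\label{test}
\end{equation}
Below, $\g$ is always standard Gaussian, so the clamps in the FCM all hold with probability tending to one.

Using tests with $G=\{i\}$ and bisection on $[-n^2,n^2]$, measure $\uu_i\cdot\g$ to within $1/n$ for $B$ independent vectors $\g$. Let $\ell_i$ be the root mean square of the results, or $1$ if that is larger. Then $\ell_i/|\uu_i|\to1$, so $\vv_i=\uu_i/\ell_i$ satisfies $|\vv_i-\w_i|\to0$ in probability. This costs $O(K\ln^3n)=o(N)$ queries and ends the preliminary stage. The tests~(\ref{test}) are now available for the $\vv_i$.

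The main stage refines estimates $\hat\w_i$ for the first $K'$ units. Fix a large integer $k$, and define $M$, $t$, $\varphi$, $\nu$ and $\kappa$ by
\[
M=2^k,\quad H(t)=\frac1M,\quad\varphi=\frac{e^{-t^2/2}}{\sqrt{2\pi}},\quad\nu=\frac1M\Big(1-\frac1M\Big),\quad\kappa=\frac{\varphi^2}\nu .
\]
Start from $\hat\w_i=0$ and $\rho=1$. In one {\em sweep}, draw $n$ independent vectors $\g^\mu$ and determine the bits
\[
b_i^\mu=\mathbf 1\{(\vv_i-\hat\w_i)\cdot\g^\mu>t\rho\}.
\]
Then make the Hebbian update
\begin{equation}
\hat\w_i\leftarrow\hat\w_i+\frac{\rho\varphi}{\nu+\varphi^2}\mathbf Z_i,\qquad
\mathbf Z_i=\frac1n\sum_{\mu=1}^n\Big(b_i^\mu-\frac1M\Big)\g_i^\mu,\qquad
\rho^2\leftarrow\frac{\rho^2}{1+\kappa},
\label{update}
\end{equation}
where $\g_i^\mu$ is the restriction of $\g^\mu$ to the inputs of unit $i$.

The bits are found by binary splitting. Divide the units into $\lceil K'/M\rceil$ pools of size at most $M$, which is below $(K+1)/2$ for large $K$. For each $\mu$, test each pool. If the test is positive, at most $k$ further tests on halves of the pool isolate a unit with $b_i^\mu=1$. Remove this unit and test the pool again. The number of queries for a given $\mu$ is at most
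\begin{equation}
\lceil K'/M\rceil+(k+1)\sum_ib_i^\mu .
\label{cost}
\end{equation}

In the FCM the dual basis is only known approximately, which perturbs the thresholds by less than any inverse power of $n$. Each test compares a Gaussian projection with one of polynomially many levels fixed before $\g$ is drawn. The density of the projection is bounded near these levels: in the preliminary stage because $|\uu_i|\ge1$, and in a sweep because the level $t\rho$ is a positive constant. With probability tending to one, no answer is altered. We may therefore treat the tests as exact in both architectures.

\begin{lemma}\label{sweeps}
Fix $k$ and the number $T$ of sweeps, and put $q=1-(1+\kappa)^{-T}$. For $i,j\le K'$, both $\hat\w_i\cdot\w_j$ and $\hat\w_i\cdot\hat\w_j$ converge in probability to $q\delta_{ij}$ as $n\to\infty$, and $\hat\w_i\cdot\w_j\to0$ for $j>K'$. For the TCM the convergence is uniform in $K$. With probability tending to one, the sweeps use at most $nK'T(k+2)/M+o(N)$ queries.
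\end{lemma}

\begin{proof}
Put $\hat\w_j=0$ for $j>K'$. We use induction on $T$, noting that $q=1-\rho^2$. By hypothesis the residuals $\rr_i=\vv_i-\hat\w_i$ satisfy $\rr_i\cdot\rr_j\to\rho^2\delta_{ij}$ and $\rr_i\cdot\hat\w_j\to0$ for $i,j\le K'$. In the next sweep, the bits $b_i^\mu$ thus have mean $1/M+o(1)$ and are asymptotically independent for different $i$.

Fix $i,j$, and condition on the past. Let $Y$ be the span of $\vv_i,\vv_j,\hat\w_i,\hat\w_j$, which has dimension at most four. The bits of units $i$ and $j$ depend only on the components of the $\g^\mu$ in $Y$. Since $\av{z\mathbf 1\{z>t\}}=\varphi$, the law of large numbers shows that the component of $\mathbf Z_i$ in $Y$ is $\varphi\rr_i/\rho+o(1)$.

Given the bits, the component $\boldsymbol\zeta_i$ of $\mathbf Z_i$ orthogonal to $Y$ is a centred isotropic Gaussian vector in $n-O(1)$ dimensions. When units $i$ and $j$ share their inputs, the covariance of $\boldsymbol\zeta_i$ and $\boldsymbol\zeta_j$ per coordinate is
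\[
n^{-2}\sum_\mu(b_i^\mu-1/M)(b_j^\mu-1/M)=[\nu\delta_{ij}+o(1)]/n .
\]
Otherwise the two vectors are orthogonal. Hence $\boldsymbol\zeta_i\cdot\boldsymbol\zeta_j\to\nu\delta_{ij}$, and the new estimate is
\[
\hat\w_i+\frac\kappa{1+\kappa}\rr_i+\frac{\rho\varphi}{\nu+\varphi^2}\boldsymbol\zeta_i+o(1).
\]
Its overlap with $\w_i$ tends to $q+\rho^2\kappa/(1+\kappa)$, and its squared length to $q+\rho^2(\kappa^2+\kappa)/(1+\kappa)^2$. Both equal $1-\rho^2/(1+\kappa)$. The overlaps with $j\ne i$ tend to zero, which completes the induction. In the TCM the law of $(\w_i,\hat\w_i)$ does not depend on $K$, which gives the uniformity.

Finally, in each sweep $n^{-1}\sum_\mu b_i^\mu$ lies in $[0,1]$ and converges to $1/M$ in probability, hence also in mean. Summing~(\ref{cost}) over $\mu$ and over the sweeps gives the number of queries.
\end{proof}

The Gaussian tail estimate $H(t)\sim\varphi/t$ gives $t^2\sim2k\ln2$ and $\kappa\sim t^2/M$ as $k\to\infty$. Therefore
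\begin{equation}
\frac{M\ln(1+\kappa)}{k+2}\longrightarrow\ln4 .
\label{rate}
\end{equation}
In other words, each query per weight reduces the squared residual by a factor which approaches four.

For the TCM put $a=\alpha$, and for the FCM put $a=\max(\alpha,\alpha_*)$. Take $K'=\lfloor K\alpha/a\rfloor$, and let $T$ be the largest integer with $T(k+2)/M\le a-1/k$. By Lemma~\ref{sweeps}, the total number of queries stays below $\alpha N$ with probability tending to one; if the budget is reached, we stop. By~(\ref{rate}), $q\to1-4^{-a}$ as $k\to\infty$.

It remains to turn the estimates into predictions. Write $z_i=\w_i\cdot\x$, $\hat z_i=\hat\w_i\cdot\x$ and $\chi(z)=1-2H(z/\rho)$. In the limit given by Lemma~\ref{sweeps}, $z_i$ is the sum of $\hat z_i$ and independent Gaussian noise of variance $\rho^2$. Thus $\chi(\hat z_i)$ is the conditional mean of $\sgn z_i$, and
\[
\av{\chi(\hat z_i)^2}=\av{\chi(\hat z_i)\sgn z_i}=f(q).
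\]
For the TCM we take $\hat h=K^{-1/2}\sum_i\chi(\hat z_i)$. Given the weights and their estimates, the pairs $(\sgn z_i,\chi(\hat z_i))$ are independent, bounded and centred. Their second moments, averaged over $i$, converge in probability to the values just found. By the central limit theorem, $(h,\hat h)$ converges to a centred Gaussian pair with
\begin{equation}
\av{h^2}=1,\qquad\av{h\hat h}=\av{\hat h^2}=F_k,
\label{pair}
\end{equation}
where $F_k=f(q)$.

For the FCM we also estimate $\bar\w=K^{-1/2}\sum_i\w_i$. Use $p_0=n\lceil\sqrt K\rceil=o(N)$ further standard Gaussian inputs to form $\w^{\rm H}=(\pi/2p_0)\sum_\mu y^\mu\x^\mu$. Put $\lambda=\sqrt{2/\pi}$. The average $\av{yz_i}$ is $\lambda$ times the probability that the other votes are tied, and this probability is asymptotic to $\lambda/\sqrt K$. So $\w^{\rm H}$ has mean $[1+o(1)]\bar\w$ and total variance $O(n/p_0)$, and it converges to $\bar\w$ in mean square. We take
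\[
\hat h=\lambda\,\w^{\rm H}\cdot\x+\frac1{\sqrt K}\sum_{i\le K'}[\chi(\hat z_i)-\lambda\hat z_i].
\]
Replacing $\w^{\rm H}$ by $\bar\w$ changes $\hat h$ by $o(1)$ in mean square. As $n\to\infty$, Lemma~\ref{sweeps} then makes $\sqrt K\hat h$ a sum of independent terms. These equal $\lambda z_i+\chi(\hat z_i)-\lambda\hat z_i$ for $i\le K'$, and $\lambda z_i$ otherwise. The variable $\chi(\hat z_i)-\lambda\hat z_i$ is uncorrelated with $z_i$. Its variance and its covariance with $\sgn z_i$ both equal $f(q)-2q/\pi$. The central limit theorem again gives~(\ref{pair}), now with
\[
F_k=\frac2\pi+\frac\alpha a\Big[f(q)-\frac2\pi q\Big].
\]

In both cases $F_k\to F(\alpha)$ as $k\to\infty$. By~(\ref{pair}), the error of the predictor $\sgn\hat h$ tends to $\pi^{-1}\arccos\sqrt{F_k}$.

For the Gibbs student, let $\bar y(\x)$ be the average output over the version space, and put $\omega=1-2H(\hat h/\sqrt{1-F_k})$. Since $\omega$ depends only on $\x$, the data and the learner's random numbers,
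\[
1-2\epsg=\av{\bar y^2}\ge2\av{\bar y\,\omega}-\av{\omega^2}=2\av{y\,\omega}-\av{\omega^2}\longrightarrow f(F_k).
\]
The last step uses~(\ref{pair}), under which $\omega$ is the conditional mean of $\sgn h$ given $\hat h$. Hence $\epsg\le\pi^{-1}\arccos F_k+o(1)$, and it suffices to choose $k$ large.

The queries and the predictor clearly require only polynomially many operations. The construction never samples from the version space, and we make no claim about the cost of doing so. Finally, a random rotation of each block (TCM) or of the whole input (FCM) turns any fixed teacher into a sample from the prior. This completes the proof of (ii).

We have found that ordinary queries to a large committee machine are asymptotically as useful as arbitrary binary questions about its weights. The optimal decay constant is $c=\frac12\ln2$ for the fully connected machine as well as for the tree. For optimally chosen queries, this excludes in both architectures the decrease $c=O(1/\ln K)$ raised as a possibility in Ref.~\cite{Sollich}. The two architectures differ when queries are scarce. In the tree the optimum is reached by sharing them equally among the hidden units. In the fully connected machine the sum of the weight vectors is learned at negligible cost. For $\alpha<\alpha_*$ the optimum is then reached by spending $\alpha_*$ queries per weight on a fraction $\alpha/\alpha_*$ of the units and none on the others.

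With regard to practical use, the limit~(\ref{rate}) is approached slowly. Its relative correction is of order $\ln k/k$, and $k$ is at most $\log_2K$. The optimal curve at fixed $K$ therefore remains open, as does the corresponding problem for noisy outputs or adjustable hidden-to-output weights.

\end{document}
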